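# A short convergence proof for a smoothed k-th power penalty algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Binh and Yan for their smoothed $k$-th power penalty algorithm. The objective and the constraints are continuously differentiable, and the objective is nonnegative and coercive. The theorem says that if the penalty values along the iterates are bounded, then the iterates are bounded and every limit point is a feasible Fritz John point. The proof uses the monotonicity of the smoothing function and one lower bound for it. It never differentiates that function and constructs no sequence of multipliers. It therefore works for all $k>0$, rather than only for $k>1/2$, when each subproblem returns a local minimizer or a stationary point. Two examples illustrate the scope of the result.

## 1 Introduction

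Let $f,g_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,m\}$, be continuously differentiable. The problem studied here is

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i\in I,\qquad x\in\mathbb R^n .
$$

Throughout the paper $f\ge0$ on $\mathbb R^n$, as is also required in [2]. For $k>0$ and $\rho>0$, the $k$-th power penalty method minimizes

$$
f(x)^k+\rho\sum_{i\in I}\max\{g_i(x),0\}^k .
$$

The case $k=1$ is the exact penalty function of Zangwill [10]. For $k\le1$ the penalty need not be differentiable, and Yang et al. [9] studied a smoothed version of it. Binh and Yan [2] introduced another smoothing and an algorithm based on it. Their main result [2, Theorem 3.1] assumes that $k>1/2$, that $f$ is coercive and that the penalty values along the iterates are bounded. It concludes that the iterates are bounded and that their limit points are feasible and satisfy the Fritz John conditions.

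The proof in [2], the only earlier proof of that theorem known to us, has the same pattern as McShane's penalty proof of the multiplier rule [8]. Even in its most compact form, this approach must show that the smoothing function is differentiable, read off multipliers from the stationarity equation, normalize them, extract a convergent subsequence of them, and identify the limit. Liu et al. [7] treated a related smooth penalty algorithm and obtained Karush–Kuhn–Tucker points under a generalized Mangasarian–Fromovitz condition. No constraint qualification is assumed here.

Our proof replaces those steps by an argument at a single iterate. At a limit point, take the shortest convex combination $d$ of the gradients of the objective and the active constraints. If $d\ne0$, then a small step along $-d$ from a nearby iterate lowers the objective at a positive rate and raises no penalty term. That iterate could not have solved its subproblem. Hence $d=0$, which is the Fritz John condition. Boundedness and feasibility both follow from one direct estimate.

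The tools are classical. The shortest-vector argument is a standard proof of Gordan's alternative [6], from which the Fritz John conditions at a local minimizer are usually derived [3, Chapter 4]. Désidéri [4] uses the same vector as a common descent direction in multiobjective optimization. Dolgopolik [5, Section 4] uses descent conditions to exclude infeasible stationary points of exact penalty functions. Abbasov [1, Lemma 3.1 and Theorem 4.3], building on work of Demyanov, uses both the shortest vector and the persistence of a descent direction in a neighborhood. Our contribution is the observation that these ideas prove the whole theorem of [2] without any smoothness of the penalty. None of the cited results is used in the proof.

Section 2 records the properties of the smoothing function that we need. Section 3 states the algorithm and proves the theorem. Section 4 contains two examples, and Section 5 concludes.

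## 2 The smoothed nonlinear penalty function

For $k>0$ and $\epsilon>0$, put $c_\epsilon=\frac12(\epsilon^k+\epsilon/k)$. After its constants are collected, the smoothing function of [2] reads

$$
p_\epsilon^k(t)=
\begin{cases}
0, & t\le 0,\\[2pt]
c_\epsilon\,(t/\epsilon)^{2k}, & 0\le t\le\epsilon,\\[2pt]
c_\epsilon+(t^k-\epsilon^k)+\epsilon\ln(t/\epsilon), & t\ge\epsilon .
\end{cases}
\tag{1}
$$

The smoothed penalty function is

$$
F_\epsilon(x,\rho)=f(x)^k+\rho\sum_{i\in I}p_\epsilon^k(g_i(x)).
\tag{2}
$$

**Lemma 2.1.** *The function $p_\epsilon^k$ is nonnegative and nondecreasing, and*

$$
t\le\bigl(\epsilon^k+p_\epsilon^k(t)\bigr)^{1/k}\qquad\text{for all }t\in\mathbb R .
\tag{3}
$$

*Proof.* The three branches in (1) are nondecreasing, they agree at $0$ and at $\epsilon$, and the first is zero. This gives the first two claims, and hence (3) for $t\le\epsilon$. For $t\ge\epsilon$, the third branch is at least $t^k-\epsilon^k$. ∎

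## 3 The smoothing algorithm and its convergence

The following algorithm is that of [2]. We write $\delta$ for its stopping tolerance.

**Algorithm 3.1**

*Step 1.* Choose $x^0\in\mathbb R^n$, positive numbers $k,\delta,\epsilon_0,\rho_0$, and $0<\eta<1<N$. Set $j=0$.

*Step 2.* Starting from $x^j$, find a point $x^{j+1}$ that is a local minimizer or a stationary point of $F_{\epsilon_j}(\cdot,\rho_j)$.

*Step 3.* Stop if $g_i(x^{j+1})\le\delta$ for all $i\in I$. Otherwise set $\epsilon_{j+1}=\eta\epsilon_j$ and $\rho_{j+1}=N\rho_j$, increase $j$ by one, and return to Step 2.

**Remark 1.** A stationary point is one at which the gradient exists and is zero. Step 2 thus covers all the choices allowed in [2]: global minimizers, local minimizers and stationary points. The convergence theorem concerns infinite sequences, so we also allow the stopping test to be omitted. The proof makes no use of that test.

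Let $I^0(x)=\{i\in I: g_i(x)=0\}$ be the set of constraints active at $x$.

**Theorem 3.1.** *Let $k>0$, let $f$ and the $g_i$ be continuously differentiable, and let $f\ge0$ with $f(x)\to+\infty$ as $\|x\|\to\infty$. Let $\{x^j\}$ be an infinite sequence produced by Algorithm 3.1, with or without the stopping test, for which $\{F_{\epsilon_j}(x^j,\rho_j)\}$ is bounded. Then $\{x^j\}$ is bounded. Each of its limit points $x^*$ is feasible for $(P)$ and admits multipliers $\lambda\ge0$ and $\mu_i\ge0$, $i\in I^0(x^*)$, with*

$$
\lambda\nabla f(x^*)+\sum_{i\in I^0(x^*)}\mu_i\nabla g_i(x^*)=0,
\qquad
\lambda+\sum_{i\in I^0(x^*)}\mu_i=1 .
\tag{4}
$$

*Proof.* Let $F_{\epsilon_j}(x^j,\rho_j)\le M$ for all $j$. Every term of (2) is nonnegative, so with (3) we obtain

$$
f(x^j)\le M^{1/k},\qquad g_i(x^j)\le\bigl(\epsilon_j^k+M/\rho_j\bigr)^{1/k}\quad(i\in I).
\tag{5}
$$

The first inequality and coercivity show that $\{x^j\}$ is bounded. Since $\epsilon_j\to0$ and $\rho_j\to\infty$, the second shows that every limit point $x^*$ is feasible.

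Let $C$ be the convex hull of $\nabla f(x^*)$ and the vectors $\nabla g_i(x^*)$, $i\in I^0(x^*)$. Let $d$ be a vector of least Euclidean norm in this compact set. Assertion (4) says that $d=0$, so suppose that $d\ne0$. For $v\in C$, the function $s\mapsto\|d+s(v-d)\|^2$ on $[0,1]$ is least at $s=0$. Its derivative $2\langle v-d,d\rangle$ there is nonnegative, so $\langle v,d\rangle\ge\|d\|^2>0$.

By continuity, an iterate $x=x^{j+1}$ close enough to $x^*$ therefore satisfies

$$
\langle\nabla f(x),d\rangle>0,\qquad
\langle\nabla g_i(x),d\rangle>0\ \ \bigl(i\in I^0(x^*)\bigr),\qquad
g_i(x)<0\ \ \bigl(i\notin I^0(x^*)\bigr).
$$

Fix such an iterate and move from $x$ to $x-sd$, with $s>0$ small. The $g_i$ with $i\in I^0(x^*)$ decrease, and the others stay negative. Since $p^k_{\epsilon_j}$ is nondecreasing and vanishes on $(-\infty,0]$, no penalty term increases. Also $f(x)>0$, because $f\ge0$ and $\nabla f(x)\neq0$. Hence $f^k$ is differentiable at $x$, and

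$$
\limsup_{s\downarrow0}\frac{F_{\epsilon_j}(x-sd,\rho_j)-F_{\epsilon_j}(x,\rho_j)}{s}
\le-k f(x)^{k-1}\langle\nabla f(x),d\rangle<0 .
$$

So $x^{j+1}$ is neither a local minimizer nor a stationary point of $F_{\epsilon_j}(\cdot,\rho_j)$, contrary to Step 2. ∎

For $k>1/2$ this is [2, Theorem 3.1]. The normalization in (4), which excludes the zero multiplier vector, appears in the proof in [2], and we have made it part of the statement.

**Remark 2.** If the stopping test is applied and the penalty values stay below $M$, then (5) shows that the test is passed once $j\ge1$ and $\epsilon_j^k+M/\rho_j\le\delta^k$. Such a run is finite. This is why the theorem is stated so as to include runs without the test.

**Remark 3.** The hypothesis on $F_{\epsilon_j}(x^j,\rho_j)$ is indexed as in [2]. One may instead assume that $\{F_{\epsilon_j}(x^{j+1},\rho_j)\}$ is bounded, and replace $x^j$ by $x^{j+1}$ in (5). This second hypothesis holds automatically if $(P)$ has a feasible point $z$ and Step 2 returns global minimizers, because then $0\le F_{\epsilon_j}(x^{j+1},\rho_j)\le f(z)^k$.

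## 4 Examples

These examples are not needed for the proof. In both, the stopping test is omitted.

**Example 4.1.** Neither $\lambda$ nor all the active multipliers can be required to be positive. Take $k=1$ and

$$
\min\ f(x)=1+(x_1-1)^2+x_2^2\quad\text{s.t.}\quad g_1(x)=x_1^2+x_2^2\le0,\quad g_2(x)=x_2\le0 .
$$

Let Step 2 return global minimizers, which exist by continuity and coercivity. For $t\ge0$, formula (1) gives

$$
\min\{t,t^2/\epsilon\}\le p^1_\epsilon(t)\le2\min\{t,t^2/\epsilon\}.
$$

Hence $p^1_{\eta\epsilon}\le(2/\eta)\,p^1_\epsilon$, and

$$
F_{\epsilon_{j+1}}(x^{j+1},\rho_{j+1})
\le\frac{2N}{\eta}F_{\epsilon_j}(x^{j+1},\rho_j)
\le\frac{2N}{\eta}F_{\epsilon_j}(0,\rho_j)=\frac{4N}{\eta}.
$$

Theorem 3.1 applies, so the iterates converge to the only feasible point, the origin. The gradients of $f,g_1,g_2$ there are $(-2,0)$, $(0,0)$ and $(0,1)$. Thus (4) forces $\lambda=\mu_2=0$ and $\mu_1=1$.

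**Example 4.2.** The theorem covers runs for which there is no stationarity equation. Take $k=1/2$, $\rho_0\ge1$ and

$$
\min\ f(x)=1+(x-1)^2\quad\text{s.t.}\quad g_1(x)=x\le0,\qquad x\in\mathbb R .
$$

The left and right derivatives of $F_{\epsilon_j}(\cdot,\rho_j)$ at $0$ are

$$
-\frac1{\sqrt2}<0
\qquad\text{and}\qquad
-\frac1{\sqrt2}+\rho_j\Bigl(1+\frac1{2\sqrt{\epsilon_j}}\Bigr)>0 .
$$

So $0$ is a local minimizer of every subproblem, and $x^j\equiv0$ is a run with constant penalty value $\sqrt2$. The penalty function is not differentiable at any iterate. Theorem 3.1 still applies, and (4) holds with $\lambda=1/3$ and $\mu_1=2/3$.

## 5 Conclusions

For continuously differentiable data, a nonnegative coercive objective and bounded penalty values, the convergence theorem of Binh and Yan follows from estimate (5) and one descent step. The proof uses only that the smoothing function vanishes on $(-\infty,0]$, is nondecreasing and satisfies (3). Smoothness helps in solving the subproblems numerically, but neither it nor the restriction $k>1/2$ is needed for the theorem.
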